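\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\coef}{\mathrm{coef}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rho}{\mathrm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\abstractname}{Summary}

\title{Counting Small Weight Codewords of Un-punctured\\ Multi-Edge type LDPC Codes by Paths and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an un-punctured multi-edge type LDPC code ensemble in which every edge-type occurs at least twice on some check node, and whose stability matrix has spectral radius $\sigma>0$. Kasai, Awano, Declercq, Poulliat and Sakaniwa stated that its average weight distribution has growth rate $\omega\log\sigma+O(\omega^2)$ at small normalized weight $\omega$. We give a short counting proof, with the limit taken along even weights. The statement needs two corrections: the variable nodes must have degree at least 2, and the remainder is in general $O(\omega^{3/2})$. We also obtain the remainder $O(\omega^2)$ for every such ensemble for which it is true.
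\end{abstract}

\section{Introduction}
Average weight distributions have been used to study low-density parity-check (LDPC) codes ever since Gallager \cite{gallager}. For the standard irregular ensembles, Di, Richardson and Urbanke \cite{di} found that the exponential growth rate $\gamma(\omega)$ of the average weight distribution has slope $\log(\lambda'(0)\rho'(1))$ at $\omega=0$. Kasai et al.\ \cite[Theorem 3]{kasai} extended this to the multi-edge type LDPC (MET-LDPC) codes of \cite{met}, in the form
\begin{align}
 \gamma(\omega)=\omega\log\sigma+O(\omega^2),\label{eq:claim}
\end{align}
where $\sigma$ is the spectral radius of the matrix in the stability condition. They concluded that codewords of small linear weight are exponentially rare when $\sigma<1$. Non-binary ensembles were treated later in \cite{garrammone}, whose proofs we have not consulted.

The argument of \cite{kasai} starts from an exact enumerator and applies the coefficient asymptotics of \cite{burshtein}. For $m$ edge-types this gives a sup-inf problem in $3m+1$ variables. Its value is then differentiated along a branch of stationary points, and the stationary equations are linearized. A complete proof on these lines must also handle maxima on the boundary, show that some branch attains the largest eigenvalue, and bound the remainder. For a single edge-type, Flanagan, Paolini, Chiani and Fossorier \cite{flanagan} bounded the remainder, again through a constrained optimization. They pointed out that $O(\omega^2)$ should be replaced by $O(\omega^{3/2})$ when variable nodes of degree 3 are present.

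In this paper, we count the codewords directly. Pairing the active edges at the check nodes turns a codeword into paths and cycles of degree-2 nodes, and these are counted by the powers of one matrix. A single cycle gives the lower bound, and a product of geometric series gives the upper bound. No coefficient asymptotics or optimization are needed, the only quoted result is Perron's theorem, and the bounds hold at finite code length. The same count shows that \eqref{eq:claim} fails in exactly two situations: when a variable node has degree below 2, and when a degree-3 node of a certain kind is present. We prove \eqref{eq:claim} in all the other cases allowed by the hypotheses of \cite{kasai}.

The ingredients have precedents. At bounded weight, codewords are counted through small subgraphs in \cite{mourik}, and the dominance of degree-2 variable nodes and of check nodes with two active edges is well known \cite{orlitsky,mct,mulholland}. Pairings of typed sockets with matrix weights appear in \cite{soderberg}. Splitting a graph of minimum degree 2 into paths and cycles is the classical kernel method of graph enumeration \cite{wright,pittel}. Our contribution is to combine these ideas into estimates that remain accurate at linear weight.

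Section \ref{sec:def} fixes the ensemble and the assumptions. Section \ref{sec:pair} reduces the weight distribution to a sum over pairings, and Section \ref{sec:small} completes the proof of the expansion. Section \ref{sec:rem} determines when the remainder is $O(\omega^2)$. Section \ref{sec:stab} returns to the stability condition.

\section{Multi-Edge type LDPC Code Ensembles}\label{sec:def}
We begin with an example that has two edge-types:
\begin{align}
 \nu(\mathbf{x})=\tfrac12x_1^2+\tfrac12x_1^2x_2,\qquad
 \mu(\mathbf{x})=\tfrac12x_1^4+\tfrac18x_2^4.\label{eq:example}
\end{align}
Each of the $n$ variable nodes has two \emph{sockets} (half-edges) of type 1, and half of them also have a socket of type 2. There are $n/2$ check nodes with four sockets of type 1, and $n/8$ with four sockets of type 2.

In general, fix polynomials $\nu(\mathbf{x})=\sum_{\mathbf{d}}\nu_{\mathbf{d}}\mathbf{x}^{\mathbf{d}}$ and $\mu(\mathbf{x})=\sum_{\mathbf{d}}\mu_{\mathbf{d}}\mathbf{x}^{\mathbf{d}}$ in $m$ variables, with non-negative rational coefficients and $\nu(\mathbf{1})=1$. There are $n\nu_{\mathbf{d}}$ variable nodes and $n\mu_{\mathbf{d}}$ check nodes of \emph{node-type} $\mathbf{d}$, that is, with $d_i$ sockets of type $i$ for each $i$. Only lengths $n$ that make these numbers integers are considered. Both sides have the same number $E_i>0$ of sockets of type $i$. These are joined by a uniformly random bijection, independently for each $i$.

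A set $S$ of variable nodes is a \emph{codeword} if every check node receives an even number of edges from $S$. Let $A(\ell)$ be the expected number of codewords with $|S|=\ell$. For rational $\omega$, the \emph{growth rate} is
\begin{align*}
 \gamma(\omega):=\lim_{n\to\infty}\frac1n\log A(\omega n),
\end{align*}
where $n$ runs over the lengths for which $\omega n$ is an even integer. A parity convention is necessary: for $\nu=x_1x_2$ and $\mu=(x_1^3+x_2^3)/3$ there are no codewords of odd weight. Whenever the unrestricted limit of \cite{kasai} exists, it equals ours.

Define the non-negative symmetric matrices
\begin{align*}
 N_{ij}:=\frac{\partial^2\nu}{\partial x_i\partial x_j}(\mathbf{0}),\qquad
 M_{ij}:=\frac{\partial^2\mu}{\partial x_i\partial x_j}(\mathbf{1}),\qquad
 D:=\operatorname{diag}(E_i/n).
\end{align*}
Thus $nM_{ij}$ is the number of ordered pairs of distinct sockets of types $i,j$ on a common check node, and $nN_{ij}$ is the same number for the variable nodes of degree 2. The matrices of \cite{kasai} are $\Lambda(\mathbf{1})=D^{-1}N$ and $\Rho=D^{-1}M$. Let $\sigma$ be the spectral radius of $\Lambda(\mathbf{1})\Rho$, which is its largest eigenvalue. We work with
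\begin{align*}
 K:=D^{-1}MD^{-1},\qquad B:=NK=D\Lambda(\mathbf{1})\Rho D^{-1}.
\end{align*}
The matrix $K$ is symmetric, and $B$ has spectral radius $\sigma$.

Throughout, we make the three assumptions of \cite[Section 5]{kasai}.
\begin{enumerate}
 \item[(A1)] No variable node is punctured, as in the definition above.
 \item[(A2)] Each type occurs at least twice on some check node, i.e.\ $K_{ii}>0$ for all $i$.
 \item[(A3)] $\sigma>0$.
\end{enumerate}
We write $\omega=\ell/n$ and suppose that $1\le\ell\le\delta n$ for a sufficiently small $\delta>0$. The largest node degree is $\Delta$. The positive constants $\delta,c,C$, and those implied by $O(\cdot)$, depend only on $(\nu,\mu)$. The values of $c$ and $C$ may change from one occurrence to the next.

\section{Weight Distribution as a Sum over Pairings}\label{sec:pair}
In this section, we remove the check nodes from the problem. A \emph{diagram} is a set $S$ of variable nodes together with a partition of its sockets into pairs. A pair of types $i,j$ has \emph{value} $K_{ij}/n$, and the value of a collection of pairs is the product of their values. Let $Z(\ell)$ be the total value of the diagrams with $|S|=\ell$.

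\begin{lemma}\label{lem:pair}
 $A(\ell)=Z(\ell)\,e^{O(n\omega^2)}$.
\end{lemma}
\begin{proof}
Fix a set $S$ of $\ell$ nodes with $e_i$ sockets of type $i$, so that $\sum_ie_i\le\Delta\ell$. These sockets are sent to check sockets by a type-preserving injection, which is uniformly distributed over
\begin{align}
 \prod_iE_i(E_i-1)\dotsm(E_i-e_i+1)=e^{O(n\omega^2)}\prod_iE_i^{e_i}\label{eq:inj}
\end{align}
possibilities.

If $S$ is a codeword, its sockets can be paired so that the two members of each pair go to the same check node. For a given pairing, at most $\prod_{\text{pairs}}nM_{ij}$ injections do this.

Conversely, an injection that sends each pair to a check node of its own makes $S$ a codeword, and it determines the pairing. Place the pairs one at a time. The check nodes already used exclude at most $\Delta^3\ell$ of the $nM_{ij}$ choices, so each non-zero factor is multiplied by $1-O(\omega)$. Hence a given pairing has at least $e^{-Cn\omega^2}\prod_{\text{pairs}}nM_{ij}$ such injections.

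Divide by \eqref{eq:inj}, use $nM_{ij}/(E_iE_j)=K_{ij}/n$, and sum over the pairings and over $S$.
\end{proof}

Regard the pairs of a diagram as the edges of a multigraph on $S$. A \emph{$k$-path} joins two sockets on nodes of degree at least 3 through $k\ge0$ distinct nodes of degree 2, and consists of $k+1$ pairs. A \emph{$k$-cycle} passes through $k\ge1$ distinct nodes of degree 2, and consists of $k$ pairs.

\begin{lemma}\label{lem:path}
The total value of the $k$-paths between two given sockets of types $i,j$, and that of the $k$-cycles, are respectively at most
\begin{align*}
 \frac{(KB^k)_{ij}}{n}\qquad\text{and}\qquad\frac{\tr B^k}{2k}.
\end{align*}
For $k\le\ell$ they are at least $e^{-C\omega k}$ times these bounds, even if up to $\ell$ given nodes of degree 2 must be avoided.
\end{lemma}
\begin{proof}
There are $nN_{ab}$ ways to enter a degree-2 node by a socket of type $a$ and leave it by one of type $b$, and each pair contributes an entry of $K/n$. If repeated nodes are allowed, summing over the types gives $(K(NK)^k)_{ij}/n$ and $\tr (NK)^k$. A cycle is counted $2k$ times, once for each starting socket. Forbidding repeated and given nodes lowers each non-zero factor $nN_{ab}$ by at most $4\ell$.
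\end{proof}

\section{Growth Rate for Small Weight Codewords}\label{sec:small}
We first bound the powers of $B$. We use Perron's theorem in the following form \cite[Section 8.5]{horn}: if $T$ is an irreducible non-negative matrix with positive diagonal and spectral radius $r$, then $(T/r)^k$ converges to a positive matrix.

Let $I$ be the set of types that occur on variable nodes of degree 2, and let $B_I$ be the corresponding principal submatrix of $B$. The rows of $B$ outside $I$ vanish. Therefore, for a fixed matrix $R$,
\begin{align}
 B^k=\begin{pmatrix}B_I^k&B_I^{k-1}R\\0&0\end{pmatrix}\qquad(k\ge1),\label{eq:block}
\end{align}
and $B_I$ has spectral radius $\sigma$.

\begin{lemma}\label{lem:matrix}
After reordering the types, $B_I^2$ is block diagonal with irreducible blocks. Call a type \emph{dominant} if it lies in a block of spectral radius $\sigma^2$. Then all entries of $B^k$ are at most $C\sigma^k$, and $(B^k)_{jj}\ge c\sigma^k$ for dominant $j$ and even $k\ge0$.
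\end{lemma}
\begin{proof}
For $i,j\in I$ write $i\to j$ if $B_{ij}>0$. By (A2), $N_{ij}>0$ implies $i\to j\to i$, so $B_I^2$ has positive diagonal. Now let $i\to j$, say $N_{ia}K_{aj}>0$, and choose $b$ with $N_{jb}>0$. Then $j\to b\to a\to i$, where the middle step comes from $N_{bj}K_{ja}>0$. Thus every step of $B_I$ can be undone in three steps, and the same follows for $B_I^2$. This gives the block structure. Apply Perron's theorem to each block and use \eqref{eq:block}.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume (A1)--(A3) and that all variable nodes have degree at least 2. Put $\kappa=3/2$ if there are variable nodes of degree 3, and $\kappa=2$ otherwise. For $1\le\ell=\omega n\le\delta n$,
\begin{align}
 A(\ell)&\le C\ell^m\sigma^\ell e^{Cn\omega^\kappa},\label{eq:upper}\\
 A(\ell)&\ge c\,\ell^{-1}\sigma^\ell e^{-Cn\omega^2}\qquad\text{if $\ell$ is even.}\label{eq:lower}
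\end{align}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:pair} it suffices to bound $Z(\ell)$. A dominant type exists, so $\tr B^\ell\ge c\sigma^\ell$ for even $\ell$. By Lemma \ref{lem:path}, the diagrams that consist of a single $\ell$-cycle already give \eqref{eq:lower}.

For \eqref{eq:upper}, let $H$ be the set of nodes of degree at least 3 in a diagram. From any socket of $H$, the pairs lead through degree-2 nodes to another socket of $H$. So $H$ has an even number $2p$ of sockets, and $h:=|H|$ satisfies $h\le p\le\Delta h\le\Delta\ell$. Given $H$, the diagram is determined by three things:
\begin{enumerate}
 \item a pairing of the sockets of $H$, for which there are $(2p-1)!!\le2^pp!$ choices;
 \item a path for each of these $p$ pairs;
 \item a set of cycles on the remaining nodes.
\end{enumerate}
Mark each degree-2 node by $t/\sigma$, and compare power series in $t$ coefficientwise. By Lemmas \ref{lem:path} and \ref{lem:matrix}, each path contributes at most $(C/n)(1-t)^{-1}$. Since $\tr B^k\le m\sigma^k$, the set of cycles contributes at most $\exp(\sum_{k\ge1}mt^k/k)=(1-t)^{-m}$. Ignoring disjointness only increases the total. Hence the diagrams with a given $H$ have total value
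\begin{align}
 Z_H\le2^pp!\,(C/n)^p\,\sigma^{\ell-h}\,\coef\bigl((1-t)^{-p-m},t^{\ell-h}\bigr),\label{eq:ZH}
\end{align}
where $\coef(f,t^r)$ is the coefficient of $t^r$ in $f$. For $0\le a\le\Delta\ell$ and $0\le r\le\ell$,
\begin{align}
 \coef\bigl((1-t)^{-a-m},t^r\bigr)=\binom{r+a+m-1}{a+m-1}\le\frac{(C\ell)^{a+m}}{a!}.\label{eq:coef}
\end{align}
With $a=p$ the factorials cancel, and $\sigma^{-h}\le C^p$ leaves $Z_H\le C\ell^m\sigma^\ell(C\omega)^p$. Finally, $p=\sum_{v\in H}\deg(v)/2$, so
\begin{align*}
 \sum_H(C\omega)^p\le\prod_{v:\,\deg(v)\ge3}\bigl(1+(C\omega)^{\deg(v)/2}\bigr)\le e^{n(C\omega)^\kappa}
\end{align*}
as soon as $C\delta\le1$.
\end{proof}

Now take logarithms, divide by $n$ and let $n\to\infty$. The bounds apply to every limit point of $\frac1n\log A(\omega n)$, and the Appendix gives the routine check that there is only one. We arrive at the main result.

\begin{theorem}\label{thm:main}
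Under the assumptions of Theorem \ref{thm:finite},
\begin{align*}
 \gamma(\omega)=\omega\log\sigma+O(\omega^\kappa)\qquad(\omega\to0).
\end{align*}
If $\sigma<1$, there is $\delta>0$ such that $A(\ell)\le C\ell^m\sigma^{\ell/2}$ for all $1\le\ell\le\delta n$. In particular, $A(\omega n)$ is then exponentially small in $n$ for $0<\omega\le\delta$.
\end{theorem}

A standard irregular ensemble has $m=1$ and $\sigma=\lambda'(0)\rho'(1)$. Theorem \ref{thm:main} then gives the slope found in \cite{di}, with the remainder of \cite{flanagan}.

\section{Order of the Remainder}\label{sec:rem}
Theorem \ref{thm:main} proves \eqref{eq:claim} unless there are variable nodes of degree 0, 1 or 3. In this section, we settle those cases. Call a type $i$, and every socket of that type, \emph{critical} if $K_{ij}>0$ for some dominant $j$. Call a variable node \emph{critical} if all its sockets are critical.

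\begin{theorem}\label{thm:rem}
Assume (A1)--(A3), and let $\omega\to0$.
\begin{enumerate}
 \item[(a)] If all variable degrees are at least 2 and no node of degree 3 is critical, then $\gamma(\omega)=\omega\log\sigma+O(\omega^2)$.
 \item[(b)] If all variable degrees are at least 2 and some node of degree 3 is critical, then $c\,\omega^{3/2}\le\gamma(\omega)-\omega\log\sigma\le C\omega^{3/2}$.
 \item[(c)] If some variable node has degree 0 or 1, then $\gamma(\omega)/\omega\to\infty$.
\end{enumerate}
Hence \eqref{eq:claim} holds precisely in case (a).
\end{theorem}
\begin{proof}
(a) Only the upper bound needs improvement. By \eqref{eq:block} and the block structure in Lemma \ref{lem:matrix}, the non-dominant rows of $B^k$ are $O(\tau^k)$ for some $0<\tau<\sigma$. If $i$ is not critical, the same bound holds for row $i$ of the symmetric matrix $KB^k$, and so for column $i$. Thus the series in $t$ of a path with a non-critical end has coefficient sum at most $C/n$.

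Let $H$ have $h\ge1$ nodes, $g$ of them of degree 3, so that $p\ge2h-g/2$. In every pairing, at least $b:=\lceil g/2\rceil$ paths have a non-critical end. Use the new bound for $b$ of the paths in \eqref{eq:ZH}, and apply \eqref{eq:coef} with $a=p-b$ to the other factors. Put $x:=n\omega^2=\omega\ell$. Since $p!/(p-b)!\le p^b$, $p\le\Delta h$ and $h\le\ell$,
\begin{align*}
 \frac{Z_H}{\ell^m\sigma^\ell}\le(C\omega)^p\Bigl(\frac p\ell\Bigr)^b
 \le C^h\omega^{2h-g/2}\Bigl(\frac h\ell\Bigr)^{g/2}
 =(C\omega^2)^h\Bigl(\frac hx\Bigr)^{g/2}.
\end{align*}
There are at most $(en/h)^h$ sets $H$ of size $h$, and $0\le g\le h$. Their sum is therefore at most $\max\{(Cx/h)^h,(Cx/h)^{h/2}\}\le e^{Cx}$. Adding over $h\le\ell$, and including $Z_\emptyset\le C\ell^m\sigma^\ell$, gives $Z(\ell)\le C\ell^{m+1}\sigma^\ell e^{Cn\omega^2}$.

(b) The upper bound is in Theorem \ref{thm:main}. Let $i$ be critical, and choose a dominant $j$ and a type $a$ with $K_{ij}N_{ja}>0$. For even $k\ge2$,
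\begin{align*}
 (KB^k)_{ii}\ge K_{ij}(B^{k-2})_{jj}N_{ja}K_{aa}N_{aj}K_{ji}\ge c\sigma^k,
\end{align*}
and $(KB^k)_{ii}\ge c\sigma^k$ also holds for $k=0$ by (A2).

Let $\ell$ and $h$ be even with $2\le h\le\ell/2$, and put $p=3h/2$. Choose $h$ nodes of one critical node-type of degree 3, in at least $(cn/h)^h$ ways. List the sockets of each node in order of type. Pair the first sockets among themselves, and likewise the second and the third, in $((h-1)!!)^3\ge(ch)^p$ ways. Give the $p$ paths even numbers of degree-2 nodes with sum $\ell-h$, in
\begin{align*}
 \binom{(\ell-h)/2+p-1}{p-1}\ge\frac1\ell\Bigl(\frac{c\ell}{h}\Bigr)^p
\end{align*}
ways. By Lemma \ref{lem:path}, disjoint paths of these lengths have total value at least $(c/n)^p\sigma^{\ell-h}e^{-Cn\omega^2}$. Multiplying, we find a constant $c_0>0$ with
\begin{align*}
 Z(\ell)\ge\ell^{-1}\sigma^\ell e^{-Cn\omega^2}\bigl(c_0n\omega^{3/2}/h\bigr)^h.
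\end{align*}
For fixed small $\omega$ and large $n$, take $h$ to be the largest even integer not exceeding $c_0n\omega^{3/2}/e$. The last factor is at least $e^h$, so Lemma \ref{lem:pair} gives $\gamma(\omega)\ge\omega\log\sigma+(c_0/e)\omega^{3/2}-C\omega^2$.

(c) For even $\ell$, choose $\ell$ nodes of one node-type of degree $d\le1$ and pair their sockets arbitrarily. By (A2), with $(-1)!!=1$,
\begin{align*}
 Z(\ell)\ge(c/\omega)^\ell\,(d\ell-1)!!\,(c/n)^{d\ell/2}\ge(c/\omega)^{\ell/2}.
\end{align*}
Lemma \ref{lem:pair} gives $\gamma(\omega)\ge\frac\omega2\log\frac1\omega-C\omega$.
\end{proof}

The standard ensemble $\nu=(x^2+x^3)/2$, $\mu=x^5/2$ has $\sigma=8/5$ and falls under (b), so it is a counterexample to \eqref{eq:claim}. The ensemble \eqref{eq:example} has $\sigma=3/2$ and falls under (a) despite its degree-3 nodes, because type 2 is not critical.

\section{Connection to the Stability Condition}\label{sec:stab}
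Consider the binary erasure channel with erasure probability $\varepsilon>0$. Without puncturing, the stability matrix of density evolution is $\varepsilon\Lambda(\mathbf{1})\Rho$, and the stability condition reads $\varepsilon\sigma<1$ \cite{met,kasai}. The expected number of completely erased codewords of weight $\ell$ is $\varepsilon^\ell A(\ell)$. Under the assumptions of Theorem \ref{thm:finite}, its growth rate is
\begin{align*}
 \omega\log(\varepsilon\sigma)+O(\omega^{3/2}).
\end{align*}
The slope at the origin is negative exactly when the stability condition holds. This is the correspondence observed in \cite{kasai}. Lemma \ref{lem:path} shows where it comes from: chains of erased degree-2 nodes are counted by the powers of $\varepsilon B$, which is similar to the stability matrix.

\section{Conclusion}
For MET-LDPC code ensembles that satisfy (A1)--(A3) and have variable degrees at least 2, we derived the small-weight growth rate by counting paths and cycles. One long cycle accounts for the term $\omega\log\sigma$. The remainder is $O(\omega^2)$ unless a critical node of degree 3 is present, in which case its order is exactly $\omega^{3/2}$.

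\appendix
\section{Existence of the Limit}
This is the usual Fekete argument. Fix a rational $\omega\in(0,\delta]$. The lengths allowed in the definition of $\gamma(\omega)$ are the multiples of one integer. For each of them $A(\omega n)>0$, by the single-cycle bound \eqref{eq:lower}, whose proof uses only (A1)--(A3). Put $\gamma_n:=\frac1n\log A(\omega n)$.

Let $F_n(\mathbf{e})$ count the pairs $(S,T)$, where $S$ is a set of $\omega n$ variable nodes, $T$ is a set of check sockets with an even number on each check node, and both have $e_i$ sockets of type $i$. The image of the sockets of $S$ is uniformly distributed, so, as in \cite[Theorem 1]{kasai},
\begin{align*}
 A(\omega n)=\sum_{\mathbf{e}}F_n(\mathbf{e})\Big/\prod_i\binom{E_i}{e_i}.
\end{align*}
The sum has polynomially many terms. By Stirling's formula the denominator is $e^{n\phi(\mathbf{e}/n)+O(\log n)}$ with $\phi$ continuous. Hence
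\begin{align*}
 \gamma_n=\max_{\mathbf{e}}\Bigl\{\frac1n\log F_n(\mathbf{e})-\phi(\mathbf{e}/n)\Bigr\}+O\Bigl(\frac{\log n}{n}\Bigr).
\end{align*}
Fix an allowed length $q$ and a maximizer $\mathbf{e}$ for it. Write $n=kq+r$ with $0<r\le q$, and choose $\mathbf{e}'$ with $F_r(\mathbf{e}')\ge1$. Disjoint unions give $F_n(k\mathbf{e}+\mathbf{e}')\ge F_q(\mathbf{e})^k$, while $(k\mathbf{e}+\mathbf{e}')/n\to\mathbf{e}/q$. Therefore $\liminf_n\gamma_n\ge\gamma_q-O(q^{-1}\log q)$. Letting $q\to\infty$ gives $\liminf_n\gamma_n\ge\limsup_n\gamma_n$.

\end{document}
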